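\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Assu}{Assumption}[section]
\newtheorem*{Prob}{Challenge}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\alt}{(\mathit{Alt})}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{An Oblivious Ellipsoid Algorithm with an Iteration Bound That Is Nearly Linear in the Number of Inequalities and Independent of the Right-Hand Side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lamperski, Freund and Todd gave an ellipsoid algorithm that returns either a solution of a system $A\T x\le u$ of $m$ inequalities in $n$ variables or a Farkas certificate, without being told which exists. It needs $O(mn\ln\frac1{\rho\tau})$ iterations in the first case and $O(m^2\ln\frac1\tau)$ in the second. Here $\rho$ is a distance to unboundedness, and $\tau$ is the margin of feasibility or infeasibility, which depends on $u$ and may be zero. We give an oblivious ellipsoid algorithm that needs $O(m\ln(m\kappa^*))$ iterations in both cases and for every real $u$, where $\kappa^*$ is the circuit imbalance of $A$ under the best column scaling. On the inputs of the earlier algorithm it also needs at most $O(m\ln\frac m\tau)$ iterations. Each iteration makes one rank-one update. Two modified versions take $O(m^{2.53}\ln(m\kappa^*))$ and $O(mn^2\ln^3(\frac{2m}n)\ln(m\kappa^*))$ operations in total. For $m\ge 2n$, the Tardos-type method of Dadush, Natura and V\'egh has the bound $\tilde O(m^{\omega+1}\ln(m\kappa^*))$, where $\omega\ge2$ is the exponent of matrix multiplication.
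\end{abstract}

\section{Introduction, preliminaries, and summary of results}\label{s:intro}

For data $(A,u)\in\R^{n\times m}\times\R^m$, exactly one of the systems
\[
(P):\ \ A\T x\le u\qquad\qquad\text{and}\qquad\qquad \alt:\ \ A\lambda=0,\ \ \lambda\ge0,\ \ u\T\lambda<0
\]
has a solution. Lamperski, Freund and Todd \cite{lft} call an ellipsoid algorithm \emph{oblivious} if it finds that solution with no advance knowledge of which system is solvable. Like them, we count arithmetic operations on real numbers. We assume the following.

\begin{Assu}\label{assu}
The matrix $A$ has rank $n<m$, and its columns $a_1,\dots,a_m$ are unit vectors.
\end{Assu}

No generality is lost. Dependent rows can be deleted, zero columns are trivial to handle, and when $m=n$ one solves $A\T x=u$.

The Oblivious Ellipsoid Algorithm (OEA) of \cite{lft} needs one more input, a \emph{certified lower bound}. This is a vector $\ell\in\R^m$ together with a matrix $\Lambda\ge0$ such that $A\Lambda=-A$ and $-\Lambda\T u\ge\ell$. Put
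\[
\tau:=\Big|\max_{x}\ \min_{i}\ (u_i-a_i\T x)\Big|,
\]
and let $\rho$ be the distance from $A$ to the matrices that define unbounded regions. Theorems 7.1 and 7.2 of \cite{lft} bound the number of iterations of OEA by
\begin{equation}\label{e:old}
2m(m+1)\ln\Big(\frac{m+1}{2m}\,\frac{\|u-\ell\|}{\tau}\Big)\qquad\text{and}\qquad 2n(m+1)\ln\Big(\frac{\|u-\ell\|}{2\rho\tau}\Big)
\end{equation}
in the infeasible and the feasible case, respectively.

Cutting-plane methods improve the dimension factors in \eqref{e:old}, but their bounds keep the factor $\ln\frac1\tau$. For a fixed matrix this factor is unbounded as $u$ varies, and it is infinite when $(P)$ is feasible with no interior solution. The frameworks descended from Tardos \cite{tardos} remove it, at the price of solving on the order of $m$ or more approximate problems one after another. This suggests the following goal.

\begin{Prob}[{\bf Uniform Oblivious Certification}]
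Find an oblivious ellipsoid algorithm whose iteration bound does not involve $u$, and in which the dimension factor is only linear.
\end{Prob}

Our bound involves $A$ through a standard measure. A \emph{circuit} of $A$ is a nonzero vector $g$ with $Ag=0$ whose support is minimal under inclusion. The \emph{circuit imbalance} and its scaled version \cite{dhnv} are
\[
\kappa(A):=\max\{|g_i/g_j| : g\text{ a circuit},\ i,j\in\supp g\},\qquad \kappa^*(A):=\inf_S\kappa(AS),
\]
where $S$ ranges over positive diagonal matrices. If $A$ is a column scaling of an integer matrix whose subdeterminants are at most $\Delta$ in absolute value, then $\kappa^*(A)\le\Delta$ by Cramer's rule.

\subsection{Schematic of the Uniform Ellipsoid Algorithm}

We call our method the Uniform Ellipsoid Algorithm (UEA). It keeps a pair $(x,\theta)$ with $\theta\ge0$ whose \emph{relaxed slacks} $z_i=1+\theta u_i-a_i\T x$ are positive. It also keeps reference values $r_i\approx z_i$. These data define an ellipsoid in the space of multipliers, which has a positive center $\lambda$ and contains the normalized solutions of $\alt$. An iteration runs as follows.
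\begin{enumerate}
\item Move $x$ so that the center approaches the subspace $A\lambda=0$.
\item If the subspace is reached, test two candidate solutions of $(P)$. If some $r_j$ is above a threshold, remove inequality $j$ and end the iteration. Otherwise increase $\theta$ so that $u\T\lambda$ falls, and stop if it becomes negative.
\item Either motion halts when some $z_j$ has drifted from $r_j$ by a quarter. Set $r_j\leftarrow z_j$.
\end{enumerate}
The motions do not increase the volume, and the last step shrinks it by an absolute constant factor. The threshold keeps the volume from becoming too small. The size of $\theta$ plays no part in this count, so one iteration may increase $\theta$ by an arbitrarily large factor. Moreover, a removal does not restart the method. One volume budget therefore pays for all the scales present in $u$.

\subsection{Summary of Main Results}

Define
\begin{equation}\label{e:chi}
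\chi:=\min\Big\{\kappa^*(A),\ 1+\frac{\|u-\ell\|_\infty}{\tau}\Big\},
\end{equation}
where the second term is omitted if no certified lower bound is supplied or if $\tau=0$. UEA is deterministic and is given neither $\kappa^*$ nor $\tau$. It returns an exact solution of $(P)$ or of $\alt$ after
\[
O\big(m\ln(m\chi)\big)
\]
iterations of $O(mn)$ operations each (Theorem \ref{t:main}). Apart from the $m$ inside the logarithm, this saves a factor $m$ in the first bound of \eqref{e:old} and a factor $n$ in the second. It also dispenses with $\rho$, with the lower bounds, and with the requirement $\tau>0$.

Two modified versions lower the total work. UEA-FM uses fast matrix multiplication (Theorem \ref{t:fm}). UEA-Tree is meant for $n\ll m$, and up to logarithmic factors it costs as much as one classical Gaussian elimination on $A$ (Theorem \ref{t:tree}). Table \ref{tab} collects the bounds.

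\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
Algorithm & Iterations & Total operations & Free of $u$\\
\hline\hline
OEA-MM \cite{lft}, feasible & $O(mn\ln\frac1{\rho\tau})$ & $O(m^2n^2\ln\frac1{\rho\tau})$ & no\\
OEA-MM \cite{lft}, infeasible & $O(m^2\ln\frac1\tau)$ & $O(m^3n\ln\frac1\tau)$ & no\\
\hline
Dadush--Natura--V\'egh \cite{dnv} & --- & $\tilde O((m-n)m^{\omega}\ln(m\kappa^*))$ & yes\\
\hline
UEA & $O(m\ln(m\kappa^*))$ & $O(m^2n\ln(m\kappa^*))$ & yes\\
UEA-FM & $O(m\ln(m\kappa^*))$ & $O(m^{2.53}\ln(m\kappa^*))$ & yes\\
UEA-Tree & --- & $O(mn^2\ln^3(\frac{2m}n)\ln(m\kappa^*))$ & yes\\
\hline
\end{tabular}
\caption{Bounds for solving $(P)$ or $\alt$ exactly. OEA-MM is the fastest certifying version of OEA, and its rows take $\|u-\ell\|=\Theta(1)$. In the last three rows $\kappa^*$ may be replaced by $\chi$.}\label{tab}
\end{table}

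The advance over other methods lies in the bounds in terms of $\kappa^*$. When $m\ge2n$, as in every system with box constraints, the exponent falls from $\omega+1\ge3$ to $2.53$. When $1/\tau$ is moderate, we claim no gain over the fastest cutting-plane and interior-point methods. We make no claim about bit complexity.

\medskip
\noindent\textbf{Differences between UEA and OEA.} Both methods work with a matrix $ADA\T$ and change one diagonal entry of $D$ per iteration. The ellipsoids of OEA enclose solutions of $(P)$, whereas those whose volume we track enclose solutions of $\alt$. Ellipsoids of the first kind are still present (Remark \ref{r:bt}). OEA chooses the most violated inequality, and UEA chooses by a ratio test. UEA can also be read as a path-following method with a piecewise quadratic barrier.

\subsection{Literature Review}

Burrell and Todd \cite{bt} introduced the representation of ellipsoids on which OEA is built, and Todd \cite{redux} added steps that decrease a weight. Nemirovski, Onn and Rothblum \cite{nor} and Dadush, V\'egh and Zambelli \cite{dvz} extract approximate certificates from the standard ellipsoid method. The exact results of \cite{dvz} use a condition number that depends on the right-hand side. Cutting-plane methods reach relative accuracy $\varepsilon$ in $O(n\ln\frac n\varepsilon)$ oracle calls with $O(n^2)$ further operations per call \cite{jlsw,og}. Interior-point methods reach it in roughly matrix multiplication time per digit \cite{vdb}.

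Bounds that depend only on $A$ begin with Tardos \cite{tardos} and, for real data, with Vavasis and Ye \cite{vy}. Their interior-point method takes $O(m^{3.5}\ln(m\kappa))$ iterations, each solving linear systems. Ye \cite{ye06} lowered the exponent to $2.5$ for feasibility. Dadush, Huiberts, Natura and V\'egh \cite{dhnv} obtained essentially that exponent for optimization, with $\kappa^*$ in place of $\kappa$.

The closest result to ours is Theorem 1.1 of Dadush, Natura and V\'egh \cite{dnv}. Applied to the slack form of $(P)$, it makes $O(m-n)$ calls to an approximate solver and gives the third row of Table \ref{tab}. The method of \cite{dmnv} spends matrix multiplication time on each nearly straight piece of the central path, and the number of pieces can be of order $m$. Strongly polynomial algorithms for general linear programming were announced in 2026. Li, Tang and Fang \cite{ltf}, improving a construction of OpenAI, state the bound $O(nm^2+m^{50})$. That bound is free of $\kappa^*$ and so is not comparable with ours.

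Several of our ingredients are known.
\begin{itemize}
\item Lazily updated reference slacks go back to Karmarkar \cite{kar}. Obozov and Gasnikov \cite{og} use a different potential that likewise pays for correcting a reference.
\item Chubanov \cite{chu} shrinks a box around the solutions of a homogeneous system one coordinate at a time.
\item Containing ellipsoids from interior points, and their use in discarding constraints, appear in Todd \cite{todd88} and Ye \cite{ye90}.
\item Eliminating a constraint with a large slack is the idea behind \cite{tardos,dnv}. Repeatedly squaring a guess of the condition number is credited to Renegar in \cite{vy}. Our rescaling is adapted from \cite{dhnv}.
\end{itemize}
What is new is the single potential that is carried through all the eliminations, and the bounds that follow from it.

\subsection{Organization}

Section \ref{s:init} sets up a two-sided system. Section \ref{s:ell} defines the ellipsoids, and Section \ref{s:cond} treats the two condition measures. Section \ref{s:cert} explains how inequalities are removed and certificates are recovered. Section \ref{s:upd} describes the updates. Section \ref{s:alg} states UEA and proves the main theorem, and Section \ref{s:mod} gives the modified versions. Lemmas and propositions are proved in Appendix \ref{s:proofs}.

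\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $e$ for the vector of ones, $e_i$ for a coordinate vector, and $[v;w]$ for stacked vectors. The norm $\|\cdot\|$ is Euclidean, and $\|h\|_B^2=h\T Bh$. The symbol $\tilde O$ hides powers of $\ln m$.

\section{Initializing lower bounds and the two-sided system}\label{s:init}

From here through Section \ref{ss:run}, the columns of $A$ need only be nonzero, except where $\tau$ appears. Given $\ell\in\R^m$, put $N:=2m\ge4$, $\bar A:=[A,-A]$ and $\bar u:=[u;-\ell]$. Write $a_i$ and $u_i$, $i\in[N]$, for the columns of $\bar A$ and the entries of $\bar u$. We work with
\[
(\bar P):\ \ \bar A\T x\le\bar u .
\]
Every solution of $(\bar P)$ solves $(P)$. A \emph{circuit certificate} is a circuit $g\ge0$ of $\bar A$ with $\bar u\T g<0$.

A circuit of $\bar A$ is either a multiple of some $e_i+e_{m+i}$, or has the same nonzero absolute values as a circuit of $A$. It has at most $n+1$ nonzero entries. Hence every circuit $g$ of $\bar A$ satisfies
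\begin{equation}\label{e:circ}
\sum_{i\ne j}|g_i|\le n\,\kappa(A)\,|g_j|\qquad\text{for all }j\in\supp g .
\end{equation}

The vector $\ell$ may be certified or artificial.

\begin{Prop}\label{p:lower}
Let $g=[g';g'']$ be a circuit certificate, with $g',g''\in\R^m$.
\begin{enumerate}
\item[(a)] If $\ell$ is certified by $\Lambda$, then $g'+\Lambda g''$ solves $\alt$.
\item[(b)] If $g''=0$, then $g'$ solves $\alt$. This is the case whenever $\ell=-K\|u\|_\infty e$ with $K\ge n\kappa(A)$.
\end{enumerate}
\end{Prop}

\section{Containing ellipsoids and slab radii}\label{s:ell}

The algorithm stores a set $I\subseteq[N]$ of \emph{active} indices, a disjoint set $F$ of \emph{fixed} indices with values $\hat u_j$ $(j\in F)$, a pair $(x,\theta)\in\R^n\times\R_+$, and a positive vector $r\in\R^N$. Define
\begin{gather*}
X:=\{y: a_j\T y=\hat u_j,\ j\in F\},\qquad L:=\{h: a_j\T h=0,\ j\in F\},\\
z_i(x,\theta):=1+\theta u_i-a_i\T x,\qquad B:=\sum_{i\in I}r_i^{-2}a_ia_i\T .
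\end{gather*}
We write $z_i$ for the value at the stored pair. For every pair and every $i\in[m]$,
\begin{equation}\label{e:pair}
z_i(x,\theta)+z_{m+i}(x,\theta)=2+\theta(u_i-\ell_i).
\end{equation}
The stored data form a \emph{state} if:
\begin{enumerate}
\item[(S1)] $a_j\T x=\theta\hat u_j$ for $j\in F$, and $I=[N]$ if $\theta=0$;
\item[(S2)] $\frac34\le z_i/r_i\le\frac54$ for $i\in I$;
\item[(S3)] $B$ is positive definite on $L$;
\item[(S4)] every $y\in X$ with $a_i\T y\le u_i$ for all $i\in I$ solves $(\bar P)$.
\end{enumerate}
The \emph{initial state} is $I=[N]$, $F=\emptyset$, $x=0$, $\theta=0$, $r=e$.

For $i\in I$ put
\[
c_i:=\frac32-\frac{z_i}{r_i}\in\Big[\frac14,\frac34\Big].
\]
When an index leaves $I$, its values $r_i$ and $c_i$ are frozen. The ellipsoid of the state is
\[
E:=\Big\{g\in\R^N:\ \sum_{i=1}^N(r_ig_i-c_i)^2\le\frac N2\exp\Big(\frac{2\|c\|^2}N\Big)\Big\}.
\]
Its center $\lambda$ has entries $\lambda_i:=c_i/r_i>0$. Its volume is $\exp(\Psi)$ times a constant depending only on $N$, where
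\[
\Psi:=\sum_{i=1}^N\big(c_i^2-\ln r_i\big).
\]

\begin{Prop}\label{p:contain}
The ellipsoid $E$ contains every $g\ge0$ with $\bar Ag=0$, $\bar u\T g\le0$, $e\T g=1$ and $\supp g\subseteq I$.
\end{Prop}

Let $H:=Z(Z\T BZ)^{-1}Z\T$, where the columns of $Z$ are a basis of $L$, and let $H:=0$ if $L=\{0\}$. Then $H$ has range $L$, $HBh=h$ for $h\in L$, and $HBH=H$. The \emph{slab radius} of index $j$ is
\[
\gamma_j:=(a_j\T Ha_j)^{1/2}=\|Ha_j\|_B .
\]
The \emph{relaxed region}, which contains $x$, is
\[
\Pi:=\{x'\in x+L:\ z_i(x',\theta)\ge0\text{ for all } i\in I\}.
\]
A state is \emph{balanced by} $\mu\in\R^I$ if
\begin{equation}\label{e:bal}
\sum_{i\in I}\mu_ia_i\in L^\perp\qquad\text{and}\qquad\frac15\le r_i\mu_i\le\frac45\quad(i\in I).
\end{equation}
Until Section \ref{ss:tree}, the vector $\mu$ will be the active part $\lambda_I$ of the center. For it the second condition is automatic.

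\begin{Lem}[Localization]\label{l:loc}
In a balanced state, $\Pi$ is bounded, and for all $x'\in\Pi$ and $j\in I$,
\[
z_j(x',\theta)\le5Nr_j\qquad\text{and}\qquad|z_j(x',\theta)-z_j|\le6N\gamma_j .
\]
\end{Lem}

\section{Condition Measures and Rescaling}\label{s:cond}

To pass from $\kappa$ to $\kappa^*$ we rescale the inequalities once. The guarantee below and the use of shortest paths in its proof are from \cite{dhnv}. The running time given there exceeds our budget, so we use only one root in each component.

\begin{Prop}\label{p:scale}
Given a column basis $A_{\mathcal B}$ of $A$ and the tableau $A_{\mathcal B}^{-1}A$, one can find in $O(mn)$ operations a positive diagonal matrix $S$ with $\kappa(AS)\le\kappa^*(A)^3$.
\end{Prop}

The algorithm will have a parameter $K$, and will remove an index $j$ when $r_j\ge10NK$. The next result will show that, if $K$ is large compared with $1/\tau$, the algorithm stops before any removal.

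\begin{Prop}\label{p:tau}
Suppose that the columns of $A$ are unit vectors, $\ell$ is certified, $\tau>0$, and $K\ge1+\|u-\ell\|_\infty/\tau$. If a balanced state has $I=[N]$ and $r_j\ge10NK$ for some $j$, then $\theta>0$ and $r_i\ge\frac43$ for all $i$.
\end{Prop}

\section{Removing inequalities, and constructing certificates of infeasibility}\label{s:cert}

An inequality with a large relaxed slack is treated in one of two ways. If $\Pi$ is thin in the direction $a_j$, the inequality is redundant and is dropped. Otherwise we fix the value of $a_j\T y$.

\floatname{algorithm}{Procedure}
\begin{algorithm}[H]
\caption{Removing an index}\label{a:remove}
\begin{algorithmic}[1]
\Require $K\ge1$, a balanced state, and $j\in I$ with $r_j\ge10NK$.
\State If $\gamma_j\ge K$, add $j$ to $F$ with $\hat u_j:=a_j\T x/\theta$.
\State Delete $j$ from $I$.
\end{algorithmic}
\end{algorithm}

\begin{Lem}\label{l:remove}
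The input of Procedure \ref{a:remove} has $\theta>0$. The output is a state with the same $\Psi$, and its relaxed region is contained in the previous one. If $K\ge2n\kappa(A)$, then every circuit certificate supported in the old set $I$ is supported in the new one.
\end{Lem}

Thus (S4) survives for every $K$, and for large $K$ the ellipsoid never loses a normalized circuit certificate. If $K$ is too small, fixing may destroy feasibility. In that event the next procedure reports failure.

\begin{algorithm}[H]
\caption{Constructing a circuit certificate}\label{a:cert}
\begin{algorithmic}[1]
\Require a state balanced by $\mu$, with $\sum_{i\in I}\mu_i(u_i-a_i\T y)<0$ for some $y\in X$.
\State Extend $\mu$ to $\bar\mu\in\R^N$, supported in $I\cup F$, with $\bar A\bar\mu=0$. Put $\hat u_i:=u_i$ for $i\notin F$.
\State Find a circuit $g$ of $\bar A$ with $\hat u\T g<0$ and $g_i\bar\mu_i>0$ for all $i\in\supp g$.
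\State If $g_j=0$ for all $j\in F$, return $g$. Otherwise return \textsc{Fail}.
\end{algorithmic}
\end{algorithm}

\begin{Lem}\label{l:cert}
Procedure \ref{a:cert} can be carried out in $O(mn^2)$ operations, and any vector it returns is a circuit certificate. Suppose that, since the initial state, $I$, $F$ and the fixed values have been changed only by Procedure \ref{a:remove} with $K\ge2n\kappa(A)$. Then it does not fail.
\end{Lem}

\section{Updating the ellipsoid}\label{s:upd}

Put $p:=x/\theta$ if $\theta>0$ and $p:=0$ otherwise. Then $p\in X$ by (S1). Define
\begin{equation}\label{e:targets}
x^+:=x-H\sum_{i\in I}\lambda_ia_i,\qquad y:=p+H\sum_{i\in I}\frac{u_i-a_i\T p}{r_i^2}\,a_i,\qquad s_i:=u_i-a_i\T y\quad(i\in I).
\end{equation}
The normal equations show that $x^+$ minimizes $\sum_{i\in I}c_i^2$ over $x+L$ for fixed $\theta$ and $r$. Likewise $y$ minimizes $\sum_{i\in I}(u_i-a_i\T y)^2/r_i^2$ over $X$. We use three operations.
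\begin{itemize}
\item A \emph{centering move} replaces $x$ by $x+t(x^+-x)$, with the largest $t\in[0,1]$ that preserves (S2). It is \emph{complete} if $t=1$.
\item An \emph{advance}, defined when $s\ne0$, replaces $(x,\theta)$ by $(x+ty,\theta+t)$, with the largest $t\ge0$ that preserves (S2).
\item An \emph{update} of $j\in I$ sets $r_j\leftarrow z_j$.
\end{itemize}
Each operation takes states to states. An advance changes $z_i$ by $ts_i$, so its $t$ is finite. After an advance or an incomplete centering move, some $j\in I$ has $|z_j/r_j-1|=\frac14$.

\begin{Lem}[Volume decrease]\label{l:vol}\mbox{}
\begin{enumerate}
\item[(a)] A centering move does not increase $\Psi$. After a complete one, the state is balanced by $\lambda_I$.
\item[(b)] If the state is balanced by $\lambda_I$ before an advance, it is balanced by the new $\lambda_I$ afterwards. If also $\lambda_I\T s\ge0$ afterwards, then $\Psi$ has not increased.
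\item[(c)] An update of $j$ decreases $\Psi$ by at least $\frac13(z_j/r_j-1)^2$.
\end{enumerate}
\end{Lem}

\begin{Rem}\label{r:bt}
Suppose that $I=[N]$, $\bar A\lambda=0$ and $\delta:=\bar u\T\lambda>0$. Every solution of $(\bar P)$ has $i$th slack at most $\delta/\lambda_i\le16\delta r_i^2\lambda_i$. So $\ell_i':=u_i-16\delta r_i^2\lambda_i$ is a valid lower bound, and all solutions lie in the Burrell--Todd ellipsoid
\[
\Big\{y':\ \sum_i r_i^{-2}(a_i\T y'-\ell_i')(a_i\T y'-u_i)\le0\Big\}.
\]
Its center is $B^{-1}\sum_ir_i^{-2}u_ia_i-8\delta B^{-1}\bar A\lambda=y$. The candidate $y$ is therefore a test point of the same kind as those of OEA.
\end{Rem}

\section{Uniform Ellipsoid Algorithm}\label{s:alg}

Procedure \ref{a:run} is one run with a given parameter $K$. An \emph{iteration} begins each time Step \ref{st:center} is executed. Algorithm \ref{a:uea} squares $K$ until a run succeeds.

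\begin{algorithm}[H]
\caption{$\textsc{Run}(A,u,\ell,K)$, started from the initial state}\label{a:run}
\begin{algorithmic}[1]
\State Make a centering move. If it is not complete, go to Step \ref{st:update}.\label{st:center}
\State If $\theta>0$ and $r_i\ge\frac43$ for all $i\in I$, return $x/\theta$.\label{st:x}
\State If $s\ge0$, return $y$.\label{st:y}
\State If $r_j\ge10NK$ for some $j\in I$, remove $j$ by Procedure \ref{a:remove} and go to Step \ref{st:center}.\label{st:remove}
\State Make an advance. If now $\lambda_I\T s<0$, return the output of Procedure \ref{a:cert} for $\mu=\lambda_I$.\label{st:adv}
\State Update one $j\in I$ with $|z_j/r_j-1|=\frac14$, and go to Step \ref{st:center}.\label{st:update}
\end{algorithmic}
\end{algorithm}

\floatname{algorithm}{Algorithm}
\begin{algorithm}[H]
\caption{Uniform Ellipsoid Algorithm (UEA)}\label{a:uea}
\begin{algorithmic}[1]
\Require $(A,u)$ and, optionally, a lower bound $\ell$ certified by $\Lambda$.
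\State Compute $S$ as in Proposition \ref{p:scale}, and set $K\leftarrow16m$.
\State Call $\textsc{Run}(AS,\,Su,\,-K\|Su\|_\infty e,\,K)$. If it gives a point, return that point. If it gives a circuit certificate of the form $[g';0]$, return $Sg'$.\label{st:A}
\State If $\ell$ was supplied, call $\textsc{Run}(A,u,\ell,K)$. If it gives a point, return that point. If it gives a circuit certificate $[g';g'']$, return $g'+\Lambda g''$.\label{st:B}
\State Set $K\leftarrow K^2$ and go to Step \ref{st:A}.
\end{algorithmic}
\end{algorithm}

By Lemma \ref{l:vol}, the state is balanced on entering each of Steps \ref{st:x}--\ref{st:adv} of a run, and also after the advance. So Procedures \ref{a:remove} and \ref{a:cert} receive valid inputs.

\begin{Rem}\label{r:cost}
An update or a removal of $j$ changes $H$ to $H-\sigma Ha_ja_j\T H$ for a scalar $\sigma$. If $j$ is fixed, then $\sigma=\gamma_j^{-2}$. Otherwise $\sigma=\beta/(1+\beta\gamma_j^2)$, where $\beta$ is the change in the coefficient of $a_ja_j\T$ in $B$. An iteration thus costs $O(mn)$ operations. The initial $H$ and Procedure \ref{a:cert} add $O(mn^2)$ per run. Forming $\Lambda g''$ costs $O(mn)$, because $g$ has at most $n+1$ nonzero entries.
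\end{Rem}

\subsection{Computational Guarantees for a Single Run}\label{ss:run}

The removal test is skipped after an incomplete centering move, so $r_i$ can pass the threshold. It cannot pass it by much.

\begin{Lem}\label{l:r}
Throughout a run with $K\ge1$, we have $r_i\le50N^2K$ for all $i\in[N]$.
\end{Lem}

\begin{Th}\label{t:run}
Let $K\ge16m$, and let $u$ and $\ell$ be arbitrary. Then $\textsc{Run}(A,u,\ell,K)$ stops within $288\,m\ln K$ iterations. It returns a solution of $(\bar P)$, a circuit certificate, or \textsc{Fail}. It does not fail if $K\ge2n\kappa(A)$, or if $A$, $\ell$, $\tau$ and $K$ satisfy the hypotheses of Proposition \ref{p:tau}.
\end{Th}

\begin{proof}
Initially $\Psi=N/4$. Since $c_i\ge\frac14$, Lemma \ref{l:r} gives
\begin{equation}\label{e:floor}
\Psi\ge\frac N{16}-N\ln(50N^2K)
\end{equation}
at all times. An iteration that does not stop ends with a removal or an update. By Lemmas \ref{l:remove} and \ref{l:vol}, the first kind does not increase $\Psi$, and the second kind decreases it by at least $\frac1{48}$. There are at most $N$ removals. Since $\frac3{16}+\frac2{48}<\ln\frac{64}{50}$, the number of iterations is at most
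\[
48N\Big(\ln(50N^2K)+\frac3{16}\Big)+N+1\le48N\ln(64N^2K)=96\,m\ln(256m^2K)\le288\,m\ln K .
\]

If Step \ref{st:x} returns $x/\theta$, then $z_i\ge\frac34r_i\ge1$ for $i\in I$. So $x/\theta$ lies in $X$ and satisfies the active inequalities. The same holds for a point returned in Step \ref{st:y}. By (S4), both solve $(\bar P)$.

Lemma \ref{l:cert} covers the output of Step \ref{st:adv}, and it excludes failure when $K\ge2n\kappa(A)$. Under the hypotheses of Proposition \ref{p:tau}, Step \ref{st:x} stops the run before a first removal can occur. Then $F$ stays empty, and failure is impossible.
\end{proof}

\subsection{Computational Guarantees for Feasible and Infeasible Systems}

\begin{Th}\label{t:main}
Let $A$ satisfy Assumption \ref{assu}, let $u\in\R^m$ be arbitrary, and let $\chi\le\kappa^*(A)$ be as in \eqref{e:chi}. UEA returns a solution of $(P)$ if $(P)$ is feasible, and a solution of $\alt$ otherwise. Over all its runs it performs at most
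\[
2304\,m\ln(16m\chi^3)
\]
iterations and $O(m^2n\ln(m\chi))$ operations.
\end{Th}

\begin{proof}
The system $(AS)\T x\le Su$ has the same solutions as $(P)$. If $g'$ solves its alternative system, then $Sg'$ solves $\alt$. Hence every output is correct, by Theorem \ref{t:run} and Proposition \ref{p:lower}.

Put $K^*:=16m\chi^3$, and suppose that $K\ge K^*$. If $\chi=\kappa^*(A)$, then $K\ge2n\kappa(AS)$ by Proposition \ref{p:scale}. Step \ref{st:A} then returns, by Theorem \ref{t:run} and Proposition \ref{p:lower}(b). Otherwise the hypotheses of Proposition \ref{p:tau} hold, and Step \ref{st:B} returns if it is reached.

The last value of $K$ is therefore at most $(K^*)^2$. Since $\ln K$ doubles each time, the values of $\ln K$ add up to at most $4\ln K^*$. Each value is used in at most two runs, which gives $2\cdot288\cdot4\,m\ln K^*$ iterations. The operation count follows from Remark \ref{r:cost}, since $S$ costs $O(mn^2)$.
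\end{proof}

\section{Modified Versions of Algorithm UEA}\label{s:mod}

\subsection{UEA-FM}

This version produces the same iterates as UEA. It collects rank-one updates and applies them in batches, as is usual in maintaining matrix inverses \cite{san} and in computing basic solutions \cite{bm}. We use two published facts.
\begin{enumerate}
\item[(M1)] For $k=\lceil m^{0.53}\rceil$, an $m\times k$ matrix can be multiplied by a $k\times m$ matrix in $O(m^{2.06})$ operations \cite{lgu}.
\item[(M2)] For matrices with $O(m)$ rows and columns, products, inverses and a maximal nonsingular submatrix can be computed in $O(m^{2.38})$ operations \cite{cw,imh}.
\end{enumerate}

\begin{Th}\label{t:fm}
UEA can be implemented in $O(m^{2.53}\ln(m\chi))$ operations.
\end{Th}

\begin{proof}
Consider a matrix with $O(m)$ rows and columns that undergoes rank-one changes. Store it as an explicit matrix plus at most $k$ pending rank-one terms. When $k$ terms have accumulated, add them in by (M1). Reading a row or column costs $O(mk)=O(m^{1.53})$, and a change costs $O(m^{2.06}/k)=O(m^{1.53})$ amortized.

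Let $W$ be $\bar A$ with the $n\times n$ identity matrix appended, and store $W\T HW$ in this way. Its $j$th column lists $Ha_j$ and all the numbers $a_i\T Ha_j$. By Remark \ref{r:cost}, this column determines the rank-one change caused by an update or removal of $j$. Store also $W\T x$, $W\T x^+$ and $W\T y$. With these vectors, all moves and all tests in Procedure \ref{a:run} cost $O(m)$. Moves leave $y$ unchanged, a centering move leaves $x^+$ unchanged, and $x^+=x$ after an advance.

It remains to revise $x^+$ and $y$ after an update or removal of $j$. Each minimizes a quadratic with Hessian $2B$ over a translate of $L$. Only the $j$th term of the quadratic changes, and an equation with normal $a_j$ may be added. Let $v$ and $v'$ be the old and new minimizers, and let $B$, $H$, $L$ have their old values. The old gradient lies in $L^\perp$ at $v$ and in $\R a_j+L^\perp$ at $v'$. Hence
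\[
v'-v=HB(v'-v)\in\R\,Ha_j .
\]
The multiple is found in $O(m)$ operations, by minimizing a quadratic in one variable or by solving the new equation.

An iteration thus costs $O(m^{1.53})$ amortized. By (M2), the matrix $S$, the initialization of a run, and the vector $\bar\mu$ and first tableau of Procedure \ref{a:cert} cost $O(m^{2.38})$. The proof of Lemma \ref{l:cert} then finds $g$ in at most $N$ steps. Each reads at most one row and one column of the tableau and makes at most one rank-one change. So a run costs $O(m^{2.53}\ln K)$, and we sum over runs as in Theorem \ref{t:main}.
\end{proof}

\subsection{UEA-Tree}\label{ss:tree}

When $n\ll m$, most of the work goes into the ratio tests. Randomized sketches have been used to detect large changes of slack \cite{blss}. Our method is deterministic: we add terms to the potential so that the search pays for itself.

Take a complete binary tree with $\nu:=1+\lceil\log_2(N/n)\rceil$ levels, and distribute $[N]$ among its leaves, at most $n$ indices to a leaf. Identify a node with the set of indices below it, so that each index lies in exactly $\nu$ nodes. Write $\xi=(x,\theta)$. Each node $v$ has an \emph{anchor} $\xi_v$, initially $0$. Define
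\begin{gather*}
q_v:=\sum_{i\in v\cap I}\Big(\frac{z_i(\xi)-z_i(\xi_v)}{r_i}\Big)^2,\qquad\tilde\Psi:=\Psi+\frac1\nu\sum_vq_v,\\
\tilde\lambda_i:=\lambda_i-\frac1\nu\sum_{v\ni i}\frac{z_i(\xi)-z_i(\xi_v)}{r_i^2}\quad(i\in I),\qquad\varepsilon:=\frac1{20(\nu+2)} .
\end{gather*}
The \emph{length} of a move that changes each $z_i$ by $\Delta z_i$ is $(\sum_{i\in I}(\Delta z_i/r_i)^2)^{1/2}$.

\floatname{algorithm}{Procedure}
\begin{algorithm}[H]
\caption{$\textsc{Visit}(v)$}
\begin{algorithmic}[1]
\State If $q_v<\varepsilon^2$, return. Otherwise \emph{reset} the anchor: $\xi_v\leftarrow\xi$.
\State If $v$ is a leaf, update every $j\in v\cap I$ with $|z_j/r_j-1|\ge\frac15$. Otherwise visit both children.
\end{algorithmic}
\end{algorithm}

UEA-Tree makes four changes to Procedure \ref{a:run}.
\begin{enumerate}
\item It uses $\tilde\lambda$ in place of $\lambda_I$, and $x^+:=x-\frac12H\sum_{i\in I}\tilde\lambda_ia_i$.
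\item It makes no ratio tests. A centering move goes to $x^+$ if that move has length at most $\varepsilon$, and otherwise stops at length $\varepsilon$. An advance has length exactly $\varepsilon$.
\item Step \ref{st:y} tests whether $s=0$.
\item The update in Step \ref{st:update} is replaced by a visit to the root. The root is also visited after each removal.
\end{enumerate}

\begin{Lem}\label{l:tree}
Throughout a modified run, (S2) holds and $\frac15\le r_i\tilde\lambda_i\le\frac45$ for all $i\in I$.
\end{Lem}

\begin{Th}\label{t:tree}
UEA-Tree returns a solution of $(P)$ or of $\alt$ in $O(mn^2\ln^3(\frac{2m}n)\ln(m\chi))$ operations, without fast matrix multiplication.
\end{Th}

\begin{proof}
\emph{Correctness.} A move changes $\tilde\lambda_i$ by $-2\Delta z_i/r_i^2$, and it changes $\tilde\Psi$ by
\begin{equation}\label{e:quad}
-2\sum_{i\in I}\tilde\lambda_i\Delta z_i+2\sum_{i\in I}(\Delta z_i/r_i)^2 .
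\end{equation}
So the new $x^+$ minimizes $\tilde\Psi$ over $x+L$, and $\sum_{i\in I}\tilde\lambda_ia_i\in L^\perp$ there. An advance preserves this relation, because $\sum_{i\in I}s_ia_i/r_i^2\in L^\perp$. By Lemma \ref{l:tree}, the state is therefore balanced by $\tilde\lambda$ on entering Steps \ref{st:x}--\ref{st:adv} and after the advance. The proofs of Lemma \ref{l:r} and of the claims about outputs in Theorem \ref{t:run} use the step lengths only through this fact and (S2). They remain valid, and so does \eqref{e:floor}.

\emph{Counting events.} We have $\tilde\Psi\ge\Psi$, with equality at the start. Hence $\tilde\Psi$ can fall by only $O(m\ln K)$ in total. In an iteration that does not stop, the events affect it as follows.
\begin{itemize}
\item A complete centering move or a removal does not increase $\tilde\Psi$.
\item An incomplete centering move or an advance has length $\varepsilon$, and the slope of $\tilde\Psi$ at its end is nonpositive. For an advance, that slope is $-2\tilde\lambda\T s$. By \eqref{e:quad}, $\tilde\Psi$ falls by at least $2\varepsilon^2$.
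\item A reset lowers $\tilde\Psi$ by at least $\varepsilon^2/\nu$.
\item When $j$ is updated, every node containing $j$ has anchor $\xi$. So $j$ contributes nothing to any $q_v$, before or after. By Lemma \ref{l:vol}(c), $\tilde\Psi$ falls by at least $\frac1{75}$.
\end{itemize}
A run thus has $O(\nu^2m\ln K)$ iterations, $O(\nu^3m\ln K)$ resets, and $O(m\ln K)$ updates and removals. The number of visits is at most the number of iterations plus twice the number of resets.

\emph{Cost of an event.} Put $w_i:=[-a_i;u_i]$. At each of the $O(m/n)$ nodes store
\[
G_v:=\sum_{i\in v\cap I}r_i^{-2}w_iw_i\T,\qquad\text{so that}\qquad q_v=(\xi-\xi_v)\T G_v(\xi-\xi_v).
\]
Store also $H$ and the coefficients of the affine map $\xi\mapsto\nabla\tilde\Psi=-2\sum_{i\in I}\tilde\lambda_iw_i$. Finally, keep a count of the active indices with $r_i<\frac43$ and a list of those with $r_i\ge10NK$. All of this is initialized in $O(mn^2)$ operations.

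The gradient gives $\sum_i\tilde\lambda_ia_i$ and $\tilde\lambda\T s$. The matrix at the root gives the sum defining $y$ in \eqref{e:targets}, all lengths, and the test $s=0$. So each move and each test costs $O(n^2)$. A single visit costs $O(n^2)$, including the scan of a leaf and the change of the gradient by $-\frac2\nu G_v(\xi-\xi_v)$ at a reset. An update or removal alters $H$, $\nu$ of the matrices $G_v$, and $\nu+1$ of the squares in $\tilde\Psi$, at cost $O(\nu n^2)$.

A run therefore costs $O(\nu^3mn^2\ln K)$, with $\nu=O(\ln\frac{2m}n)$. Summing over runs as in Theorem \ref{t:main} finishes the proof.
\end{proof}

\appendix
\section{Proofs of Results}\label{s:proofs}

\subsection{Proofs for Sections \ref{s:init} and \ref{s:ell}}

\begin{proof}[Proof of Proposition \ref{p:lower}]
(a) The vector is nonnegative, $A(g'+\Lambda g'')=Ag'-Ag''=0$, and $u\T(g'+\Lambda g'')\le u\T g'-\ell\T g''<0$.

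(b) The first claim is immediate. For the second, suppose that $g''_k>0$. Then \eqref{e:circ} gives $\bar u\T g\ge\|u\|_\infty g''_k\,(K-n\kappa(A))\ge0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:contain}]
For such a vector $g$,
\begin{equation}\label{e:zg}
\sum_{i\in I}z_ig_i=e\T g+\theta\,\bar u\T g\le1 .
\end{equation}
By (S2), $\sum_ir_ig_i\le\frac43$. Since $g$ and $c$ are nonnegative and $N\ge4$,
\[
\sum_i(r_ig_i-c_i)^2\le\frac{16}9+\|c\|^2\le\frac N2\Big(1+\frac{2\|c\|^2}N\Big)\le\frac N2\exp\Big(\frac{2\|c\|^2}N\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:loc}]
Put $h:=x'-x\in L$ and $z_i':=z_i(x',\theta)\ge0$. By \eqref{e:bal} and (S2),
\[
\frac15\sum_{i\in I}\frac{z_i'}{r_i}\le\sum_{i\in I}\mu_iz_i'=\sum_{i\in I}\mu_iz_i\le\frac45\cdot\frac54\,N=N .
\]
This gives the first inequality. As $z_iz_i'\ge0$, it also gives
\[
\|h\|_B^2=\sum_{i\in I}\Big(\frac{z_i'-z_i}{r_i}\Big)^2\le25N^2+\frac{25}{16}N\le36N^2 .
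\]
So $\Pi$ is bounded, by (S3). Finally $|z_j'-z_j|=|a_j\T h|=|(Ha_j)\T Bh|\le\gamma_j\|h\|_B\le6N\gamma_j$.
\end{proof}

\subsection{Proofs for Section \ref{s:cond}}

\begin{proof}[Proof of Proposition \ref{p:scale}]
Form the bipartite graph on $[m]$ that joins a basic index $i$ to a nonbasic index $k$ when the tableau entry $(i,k)$ is nonzero. Take a breadth-first tree in each component. Scaling by $S$ multiplies entry $(i,k)$ by $S_{kk}/S_{ii}$. Working outward from the roots, choose $S$ so that the tableau $T$ of $AS$ has entries $\pm1$ on all tree edges. This costs $O(mn)$.

The nullspace of $AS$ is given by $g_i=-\sum_{k\notin\mathcal B}T_{ik}g_k$ for $i\in\mathcal B$. It is a direct sum over the components, so each circuit lies in one component.

Let $j$ be a vertex other than the root $o$ of its component. The tree path from $o$ to $j$ is a shortest path, so it has no chord. Consider the null vectors $g$ that vanish at the nonbasic vertices off the path and at the basic vertices interior to it. Such a vector is determined by its values at the nonbasic vertices of the path. The only conditions on those values are $T_{ik}g_k+T_{ik'}g_{k'}=0$, for each interior basic vertex $i$ with path neighbors $k$ and $k'$. So these vectors form a line, which must be spanned by a circuit $g$, and $|g_k|$ is the same at all nonbasic vertices of the path. A basic endpoint has just one neighbor on the path, so it has that absolute value too. Thus $|g_j|=|g_o|\ne0$.

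Now let $S'$ be any positive diagonal matrix, and put $\kappa':=\kappa(ASS')$. Since $(S')^{-1}g$ is a circuit of $ASS'$, we get $1/\kappa'\le S'_{jj}/S'_{oo}\le\kappa'$. Hence $S'_{ii}/S'_{jj}\le(\kappa')^2$ whenever $i$ and $j$ share a component. Every circuit of $AS$ is $S'$ times a circuit of $ASS'$, so $\kappa(AS)\le(\kappa')^3$. Take the infimum over $S'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:tau}]
All the $z_i$ are positive, so \eqref{e:pair} and (S2) give
\[
2+\theta\tau K\ge2+\theta\|u-\ell\|_\infty>z_j\ge\tfrac{15}2NK .
\]
Since $NK\ge4$, it follows that $\theta\tau>7N$. In particular $\theta>0$. The point $x/\theta$ violates no inequality of $(P)$ by more than $1/\theta<\tau$. By the definition of $\tau$, the system $(P)$ is therefore feasible.

Choose $y^0$ with $u_i-a_i\T y^0\ge\tau$ for all $i\in[m]$. The columns are unit vectors, so $y^0-\tau a_i$ solves $(P)$. As $\ell$ is certified, $a_i\T y^0-\tau\ge\ell_i$. Hence $z_i(\theta y^0,\theta)\ge1+\theta\tau>7N$ for every $i\in[N]$. Since $F=\emptyset$, we have $\theta y^0\in\Pi$, and Lemma \ref{l:loc} gives $r_i>\frac75>\frac43$.
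\end{proof}

\subsection{Proofs for Section \ref{s:cert}}

\begin{proof}[Proof of Lemma \ref{l:remove}]
We have $z_j\ge\frac{15}2NK$. If $\theta=0$, then $I=[N]$, and \eqref{e:pair} gives $z_j<2$. So $\theta>0$. Conditions (S1) and (S2) and the value of $\Psi$ are clearly preserved.

Suppose that $\gamma_j\ge K$. On the new subspace $L$ the old and new forms $B$ agree, which gives (S3). On the new $x+L$ the function $z_j(\cdot,\theta)$ is a positive constant, so the new region lies in $\Pi$. Finally $z_j>1$ means that $\hat u_j<u_j$, which gives (S4).

Suppose that $\gamma_j<K$. By Lemma \ref{l:loc},
\begin{equation}\label{e:red}
z_j(x',\theta)\ge\tfrac{15}2NK-6NK>1\qquad\text{for all }x'\in\Pi .
\end{equation}
If the new region had a point outside $\Pi$, the segment from $x$ to that point would contain a point of $\Pi$ at which $z_j(\cdot,\theta)$ vanishes. This contradicts \eqref{e:red}, so the new region equals $\Pi$. It is bounded, so no nonzero $h\in L$ is orthogonal to all remaining active columns. This is (S3). If $y\in X$ satisfies the remaining active inequalities, then $\theta y$ lies in the new region. By \eqref{e:red}, $a_j\T y<u_j$, and (S4) follows.

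For the last claim, let $g$ be a circuit certificate supported in the old $I$, with $e\T g=1$ and $g_j>0$. By \eqref{e:zg} and \eqref{e:circ}, $z_j\le1/g_j\le1+n\kappa(A)\le K$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:cert}]
The space $L^\perp$ is spanned by the $a_j$ with $j\in F$, so $\bar\mu$ exists and is found by solving a linear system. It satisfies
\[
\hat u\T\bar\mu=\sum_i\bar\mu_i(\hat u_i-a_i\T y)=\sum_{i\in I}\mu_i(u_i-a_i\T y)<0 .
\]
Let $M$ have columns $\sgn(\bar\mu_i)[a_i;\hat u_i]$ for $i\in\supp\bar\mu$. Then $f_i=|\bar\mu_i|$ solves $Mf=[0;\hat u\T\bar\mu]$, $f\ge0$. Choose a column basis of $M$ and treat the other columns in turn. Decrease the variable of the current column, adjusting the basic variables, until it or a basic variable would become negative. In the second case pivot the column into the basis. After at most $N$ steps all nonbasic variables are zero. If the inverse of the basis is maintained on a maximal independent set of rows, each step costs $O(n^2)$.

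Put $g_i:=\sgn(\bar\mu_i)f_i$, with $g_i:=0$ off $\supp\bar\mu$. Then $\bar Ag=0$ and $\hat u\T g<0$. The vectors $[a_i;\hat u_i]$, $i\in\supp g$, are independent, so the null vectors of $\bar A$ supported in $\supp g$ form a line. Hence $g$ is a circuit. It is nonnegative on $I$ and vanishes outside $I\cup F$. If it also vanishes on $F$, it is a circuit certificate.

Now let $K\ge2n\kappa(A)$, and suppose that $\supp g$ meets $F$. Let $j$ be the index of $F\cap\supp g$ that was fixed last. Take $x$, $\theta$, $r$, $B$, $H$ and $\gamma_j$ from the state in which $j$ was removed, and put
\[
x':=x-\tfrac34\sgn(g_j)\,Ha_j/\gamma_j .
\]
Then $\|x'-x\|_B=\frac34$. There are three kinds of index $i$ in $\supp g$.
\begin{itemize}
\item If $i$ is active at the end, it was active in that state. So $z_i(x',\theta)\ge z_i-\frac34r_i\ge0$, that is, $\theta\hat u_i-a_i\T x'\ge-1$. Also $g_i>0$.
\item If $i$ was fixed before $j$, then $a_i\T H=0$, so $\theta\hat u_i-a_i\T x'=0$.
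\item If $i=j$, then $\theta\hat u_j-a_j\T x'=\frac34\sgn(g_j)\gamma_j$, where $\gamma_j\ge K$.
\end{itemize}
Using $\bar Ag=0$, $\theta>0$ and \eqref{e:circ}, we reach the contradiction
\[
0>\theta\,\hat u\T g=\sum_ig_i(\theta\hat u_i-a_i\T x')\ge\big(\tfrac34K-n\kappa(A)\big)|g_j|>0 .\qedhere
\]
\end{proof}

\subsection{Proofs for Sections \ref{s:upd} and \ref{s:alg}}

\begin{proof}[Proof of Lemma \ref{l:vol}]
(a) As a function of $x$, $\Psi$ is a convex quadratic with gradient $2\sum_{i\in I}\lambda_ia_i$, and $x^+$ minimizes it over $x+L$. So it does not increase along the segment to $x^+$, and its gradient at $x^+$ lies in $L^\perp$.

(b) Along the advance, $\lambda_i(t)=\lambda_i(0)-ts_i/r_i^2$. The optimality of $y$ gives $\sum_{i\in I}s_ia_i/r_i^2\in L^\perp$, so \eqref{e:bal} persists. Also $d\Psi/dt=-2\lambda_I(t)\T s$, which increases with $t$. If it is nonpositive at the end, it is nonpositive throughout.

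(c) Write $z_j=(1+t)r_j$ with $|t|\le\frac14$. The update changes $c_j$ from $\frac12-t$ to $\frac12$, so $\Psi$ decreases by $t^2-t+\ln(1+t)$. The power series gives $\ln(1+t)\ge t-\frac{t^2}{2(1-|t|)}\ge t-\frac23t^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:r}]
We show that after every operation
\[
z_i(x',\theta)\le50N^2K\qquad\text{for all }x'\in\Pi\text{ and }i\in I .
\]
In the initial state the left side is at most $2$, by \eqref{e:pair}. Centering moves and updates change none of $\Pi$, $I$ and $\theta$. A removal keeps $\theta$ and does not enlarge $\Pi$ or $I$, by Lemma \ref{l:remove}. An advance is made only when $r_i<10NK$ for all $i\in I$, and it ends in a balanced state. So the inequality holds after it, by Lemma \ref{l:loc}.

Each $r_i$ is either $1$ or an earlier value of $z_i$, taken while $i$ was active. Since $x\in\Pi$ at all times, the lemma follows.
\end{proof}

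\subsection{Proof for Section \ref{s:mod}}

\begin{proof}[Proof of Lemma \ref{l:tree}]
Fix an active index $i$. Let $v_1,\dots,v_\nu$ be the nodes containing it, from the root to the leaf. Put $\zeta_0:=z_i(\xi)$ and $\zeta_k:=z_i(\xi_{v_k})$. We claim that at the start of every iteration
\begin{equation}\label{e:chain}
|\zeta_{k-1}-\zeta_k|\le\varepsilon r_i\quad(1\le k\le\nu)\qquad\text{and}\qquad|\zeta_\nu/r_i-1|\le\tfrac15 .
\end{equation}
This holds initially. Every iteration that does not stop ends with a visit to the root. The nodes on the path that are reset during this visit form an initial segment $v_1,\dots,v_t$, with $t\ge0$. Afterwards the differences with $k\le t$ are zero. If $t=\nu$, the scan of the leaf enforces the last inequality. If $t<\nu$, then $v_{t+1}$ was visited and had $q_{v_{t+1}}<\varepsilon^2$, which gives the inequality for $k=t+1$. In this case $r_i$ and $\zeta_{t+1},\dots,\zeta_\nu$ are unchanged, so the remaining inequalities persist. This proves \eqref{e:chain}.

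The moves of one iteration have total length at most $2\varepsilon$, so they change $z_i$ by at most $2\varepsilon r_i$. Hence at all times
\[
|z_i-\zeta_k|\le(\nu+2)\varepsilon r_i=\tfrac1{20}r_i\qquad(1\le k\le\nu).
\]
It follows that $|z_i/r_i-1|\le\frac15+\frac1{20}=\frac14$, which is (S2). It also follows that $|r_i\tilde\lambda_i-c_i|\le\frac1{20}$. Since $c_i\in[\frac14,\frac34]$, we get $r_i\tilde\lambda_i\in[\frac15,\frac45]$.
\end{proof}

\end{document}
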